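# A Short Proof of Corrected Convergence Theorems for an Accelerated Proximal Point Algorithm with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Wei proposed an accelerated proximal point algorithm for convex minimization with linear constraints, and stated that it converges to a KKT solution at the rate $O(1/k^2)$. We show that the two explicit inequalities of their main theorem are false, and that the primal iterates need not converge. We then give a short proof of corrected statements under their hypotheses: a KKT solution exists, the solution set is bounded, the initial point is feasible, and the extrapolation weights are bounded away from zero. Their one-sided $O(1/k^2)$ estimate for the augmented Lagrangian residual holds with a different constant, and the upper bound even decays geometrically. The multipliers converge, and every cluster point of the primal iterates is optimal.

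## 1. Introduction

The proximal point algorithm (PPA) goes back to Martinet [1] and Rockafellar [2], and it underlies the method of multipliers and its proximal variant [3]. Building on the acceleration of Nesterov [4], Güler [5] obtained a PPA whose objective error is $O(1/k^2)$ when the proximal parameters are bounded away from zero. Potential function proofs of this result can be found in [6, Chapter 5].

Several accelerated methods are known for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } Ax=b, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $A\in\mathbb R^{m\times n}$, and $b\in\mathbb R^m$. Xu [7] and Zhou et al. [8] reached the rate $O(1/k^2)$ with growing dual step sizes. For differentiable objectives, Boţ et al. [9] and He et al. [10] extrapolated both variables and also proved convergence of the iterates. Lu and Wei [11] instead applied Güler's step to the augmented Lagrangian

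$$\mathcal L_\sigma(x,\lambda)=f(x)-\lambda^\top(Ax-b)+\frac\sigma2\|Ax-b\|^2$$

with a fixed penalty and a damped multiplier step. Their algorithm, C-APPA, is recalled in Section 2. It is not covered by [7–10], and we know of no analysis of it other than [11].

Let $(\bar x,\bar\lambda)$ be a KKT solution and put $\bar f=f(\bar x)$. The main result [11, Theorem 2] assumes a bounded solution set and a feasible $x_0$. In the notation of Section 2, its first part states that

$$\mathcal L_\sigma(x_{k+1},\tilde\lambda_k)-\bar f+S_k\le\frac{a_{k+1}}2\|x_0-\bar x\|^2, \tag{2}$$

where $S_k\ge0$ is a weighted sum of the terms $\|Ax_j-b\|^2$ with $j\le k$. Its second part states that, if $\alpha_k\ge\underline\alpha>0$ and $\beta_k\ge\underline\beta>0$ for all $k$, then

$$\mathcal L_\sigma(x_{k+1},\tilde\lambda_k)-\bar f\le\frac{2\|x_0-\bar x\|^2}{ck^2\underline\beta}=O\!\left(\frac1{k^2}\right). \tag{3}$$

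Under these lower bounds, [11, Theorem 1] also states that $(x_k,\lambda_k)$ converges to a KKT solution.

**These statements cannot be proved as printed.** Example 2 violates both inequalities (2) and (3), and in Example 1 the sequence $\{x_k\}$ has two cluster points. Our results are as follows.

1. Under the hypotheses of (3), its $O(1/k^2)$ conclusion is true, with an upper bound of order $(1-\underline\alpha)^k$. If $x_0\ne\bar x$, the inequality in (3) itself holds for all large $k$. We also prove a corrected form of (2). These results form Theorem 2.
2. Under the same hypotheses, even without boundedness of the solution set, $Ax_k\to b$, $f(x_k)\to\bar f$, and the multipliers converge. If the solution is unique, $x_k$ converges to it. This is Theorem 1.

The proof replaces the estimate sequences and the six lemmas of [11] by two short lemmas. The first is Güler's one-step inequality. The second adds the squared dual distance to a multiple of the *positive part* of Güler's energy. Sums of a primal energy and a dual distance are standard [7–10], and positive parts are familiar from the inertial analysis of Alvarez and Attouch [12]. Here the truncation lets one fixed combination work for arbitrarily varying $\alpha_k\ge\underline\alpha$. No result of [11] is used.

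Section 2 states the algorithm and the one-step inequality. Section 3 treats global convergence, Section 4 treats the rate, and Section 5 concludes.

## 2. The Accelerated PPA and a One-Step Inequality

Write $r_k=Ax_k-b$ and $L_k(x)=\mathcal L_\sigma(x,\tilde\lambda_k)$.

**Algorithm C-APPA** [11].

*Step 0.* Choose $x_0\in\mathbb R^n$, $\tilde\lambda_0\in\mathbb R^m$, $\sigma>0$, $a_0>0$ and $c\in(0,2)$. Set $v_0=x_0$ and $k=0$.

*Step 1.* Choose $\beta_k>0$. Define $\alpha_k\in(0,1)$, $a_{k+1}$ and $y_k$ by

$$a_{k+1}=(1-\alpha_k)a_k,\qquad \alpha_k^2=c\,a_{k+1}\beta_k,\qquad y_k=(1-\alpha_k)x_k+\alpha_kv_k. \tag{4}$$

*Step 2.* Compute

$$x_{k+1}=\operatorname*{argmin}_{x\in\mathbb R^n}\Big\{L_k(x)+\frac1{2\beta_k}\|x-y_k\|^2\Big\}, \tag{5}$$

$$v_{k+1}=v_k+\frac c{\alpha_k}(x_{k+1}-y_k), \tag{6}$$

$$\lambda_{k+1}=\tilde\lambda_k-\sigma r_{k+1},\qquad \tilde\lambda_{k+1}=\tilde\lambda_k-\alpha_k\sigma r_{k+1}. \tag{7}$$

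*Step 3.* Increase $k$ by one and return to Step 1.

This is the iteration [11, (32)–(39)], with $v_k$ in place of $v_k^*$. We have used (4) to rewrite the coefficient $\alpha_k/(a_{k+1}\beta_k)$ as $c/\alpha_k$.

The following lemma is the usual potential inequality for Güler's method [5, 6], with the curvature of the penalty retained.

**Lemma 1.** *For all $k\ge0$ and $x\in\operatorname{dom}f$,*

$$\begin{aligned}
L_k(x_{k+1})&+\frac{a_{k+1}}2\|v_{k+1}-x\|^2+\frac{\alpha_k\sigma}2\|A(x_{k+1}-x)\|^2\\
&\le(1-\alpha_k)\Big[L_k(x_k)+\frac{a_k}2\|v_k-x\|^2\Big]+\alpha_kL_k(x).
\end{aligned} \tag{8}$$

*Proof.* By (5), $g=(y_k-x_{k+1})/\beta_k$ belongs to $\partial L_k(x_{k+1})$. Since $L_k$ is a convex function plus $\frac\sigma2\|A\cdot-b\|^2$, every $z$ satisfies

$$L_k(z)\ge L_k(x_{k+1})+g^\top(z-x_{k+1})+\frac\sigma2\|A(z-x_{k+1})\|^2.$$

Take $z=x_k$ with weight $1-\alpha_k$ and $z=x$ with weight $\alpha_k$, and drop the quadratic term for $z=x_k$. As $(1-\alpha_k)x_k+\alpha_kx-x_{k+1}=\beta_kg+\alpha_k(x-v_k)$, we get

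$$(1-\alpha_k)L_k(x_k)+\alpha_kL_k(x)\ge L_k(x_{k+1})+\frac{\alpha_k\sigma}2\|A(x_{k+1}-x)\|^2+\beta_k\|g\|^2+\alpha_kg^\top(x-v_k).$$

By (4) and (6), $v_{k+1}=v_k-(\alpha_k/a_{k+1})g$. Hence

$$\frac{a_{k+1}}2\big(\|v_{k+1}-x\|^2-\|v_k-x\|^2\big)=\frac c2\beta_k\|g\|^2+\alpha_kg^\top(x-v_k).$$

Since $c<2$ and $a_{k+1}=(1-\alpha_k)a_k$, the last two displays give (8). $\square$

**Remark 1.** If $\alpha_k\ge\underline\alpha>0$ for all $k$, then (4) gives

$$a_k\le a_0(1-\underline\alpha)^k,\qquad \frac1{\beta_k}=\frac{c\,a_{k+1}}{\alpha_k^2}\le\frac{c\,a_0}{\underline\alpha^2}(1-\underline\alpha)^{k+1}. \tag{9}$$

So $\beta_k$ grows at least geometrically, and the separate hypothesis $\beta_k\ge\underline\beta$ of [11] is redundant.

## 3. Global Convergence

**Assumption 1.** The function $f$ is proper, lower semicontinuous and convex. The point $x_0$ is feasible, that is, $f(x_0)<\infty$ and $Ax_0=b$. There is a KKT solution $(\bar x,\bar\lambda)$, that is, $A\bar x=b$ and $A^\top\bar\lambda\in\partial f(\bar x)$.

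The KKT conditions give

$$h(x):=\mathcal L_\sigma(x,\bar\lambda)-\bar f\ge\frac\sigma2\|Ax-b\|^2. \tag{10}$$

In particular, $\{h\le0\}$ is the solution set of (1). Define

$$E_k=L_k(x_k)-\bar f+\frac{a_k}2\|v_k-\bar x\|^2,\qquad H_k=h(x_k)+\frac{a_k}2\|v_k-\bar x\|^2,\qquad D_k=\frac1{2\sigma}\|\tilde\lambda_k-\bar\lambda\|^2.$$

Then $H_k\ge\frac\sigma2\|r_k\|^2$ and $E_k-H_k=-(\tilde\lambda_k-\bar\lambda)^\top r_k$. Also,

$$E_0=f(x_0)-\bar f+\frac{a_0}2\|x_0-\bar x\|^2\ge0.$$

By (7), $L_{k+1}(x_{k+1})=L_k(x_{k+1})+\alpha_k\sigma\|r_{k+1}\|^2$. So (8) with $x=\bar x$ reads

$$E_{k+1}\le(1-\alpha_k)E_k+\frac{\alpha_k\sigma}2\|r_{k+1}\|^2. \tag{11}$$

The energy $E_k$ may be negative. The key observation is that (11) remains true for $E_k^+=\max\{E_k,0\}$, because its last term is nonnegative.

**Lemma 2.** *Let Assumption 1 hold and let $\alpha_k\ge\underline\alpha>0$ for all $k$. Put $\theta=1-\underline\alpha$ and $\Phi_k=\theta E_k^++D_k$. Then*

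$$\Phi_{k+1}+\underline\alpha^2H_{k+1}\le\Phi_k. \tag{12}$$

*If the solution set of (1) is bounded, then for all $k\ge0$,*

$$\|x_k-\bar x\|\le R:=\sup\big\{\|x-\bar x\|:\ h(x)\le(E_0+D_0)/\underline\alpha^2\big\}<\infty. \tag{13}$$

*Proof.* Expanding $D_k$ by means of $\tilde\lambda_k=\tilde\lambda_{k+1}+\alpha_k\sigma r_{k+1}$ gives

$$D_{k+1}-D_k=\alpha_k(E_{k+1}-H_{k+1})-\frac{\alpha_k^2\sigma}2\|r_{k+1}\|^2.$$

Add $\theta E_{k+1}^+$ to both sides and apply (11) for the positive parts:

$$\begin{aligned}
\Phi_{k+1}-D_k&\le(\theta+\alpha_k)E_{k+1}^+-\alpha_kH_{k+1}-\frac{\alpha_k^2\sigma}2\|r_{k+1}\|^2\\
&\le(\theta+\alpha_k)(1-\alpha_k)E_k^+-\alpha_kH_{k+1}+\theta\alpha_k\frac\sigma2\|r_{k+1}\|^2\\
&\le\theta E_k^+-\alpha_k\underline\alpha H_{k+1}.
\end{aligned}$$

The last line uses $(\theta+\alpha_k)(1-\alpha_k)=\theta-\alpha_k(\alpha_k-\underline\alpha)\le\theta$ and $\frac\sigma2\|r_{k+1}\|^2\le H_{k+1}$. This proves (12).

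For $k\ge1$, (12) gives $h(x_k)\le H_k\le\Phi_0/\underline\alpha^2\le(E_0+D_0)/\underline\alpha^2$, while $h(x_0)\le E_0$. If one sublevel set of a proper lower semicontinuous convex function on $\mathbb R^n$ is nonempty and bounded, then all its sublevel sets are bounded [13, Corollary 8.7.1]. Applying this to $h$ gives (13). $\square$

**Theorem 1.** *Let Assumption 1 hold and let $\alpha_k\ge\underline\alpha>0$ for all $k$. Then $Ax_k\to b$ and $f(x_k)\to\bar f$. The sequences $\{\tilde\lambda_k\}$ and $\{\lambda_k\}$ converge to a common limit $\lambda^*$, and $(\bar x,\lambda^*)$ is a KKT solution. So is $(x^*,\lambda^*)$ for every cluster point $x^*$ of $\{x_k\}$. If the solution set is bounded, then $\{x_k\}$ is bounded, and if the solution is unique, then $x_k\to\bar x$.*

*Proof.* By (12), $\{\tilde\lambda_k\}$ is bounded and $H_k\to0$. Therefore $r_k\to0$ and $E_k\to0$, and $f(x_k)$, $L_k(x_k)$ and $L_k(x_{k+1})$ all tend to $\bar f$.

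Fix $x\in\operatorname{dom}f$. Since $a_k\to0$ and $a_k\|v_k-\bar x\|^2\to0$, we have $a_k\|v_k-x\|^2\to0$. Then (8) and $\alpha_k\ge\underline\alpha$ give $\liminf_kL_k(x)\ge\bar f$. So a cluster point $\lambda^*$ of $\{\tilde\lambda_k\}$ satisfies $\mathcal L_\sigma(\cdot,\lambda^*)\ge\bar f$. Every solution of (1) thus minimizes $\mathcal L_\sigma(\cdot,\lambda^*)$. The gradient of the penalty vanishes at a solution, so each solution forms a KKT pair with $\lambda^*$.

We finish by the standard argument of Opial [14]. Apply Lemma 2 with $\lambda^*$ in place of $\bar\lambda$, which does not change $E_k$. Then $\Phi_k$ is nonincreasing and tends to zero along a subsequence. Hence $\tilde\lambda_k\to\lambda^*$, and $\lambda_k\to\lambda^*$ by (7). Cluster points of $\{x_k\}$ solve (1) by lower semicontinuity, and the last assertions follow from (13). $\square$

The argument in [11] passes from $\|x_{k+1}-\bar x\|^2/\beta_k\to0$ to $x_k\to\bar x$, which is not justified because $\beta_k\to\infty$. The next example shows that this conclusion can fail. It prescribes values and subgradients at the iterates, as in convex interpolation [15]. Related oscillating constructions appear in [16].

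**Example 1.** Write $x=(u,w)\in\mathbb R^2$ and impose the constraint $w=0$. For $j\ge1$, put $w_j=2^{-j}$ and $p_j=((-1)^j,w_j)$. Let $f$ be the largest lower semicontinuous convex function with $f(p_j)\le w_j^2$ for all $j$.

Then $f(u,w)\ge w^2$, $f(p_j)=w_j^2$, and $f=+\infty$ for $|u|>1$. By lower semicontinuity and convexity, $f$ vanishes on $[-1,1]\times\{0\}$. This segment is the solution set, and $\bar\lambda=0$ is a multiplier. Moreover,

$$\|g\|\le w_i^2/12\quad\Longrightarrow\quad(0,2w_i)+g\in\partial f(p_i). \tag{14}$$

Indeed, let $\ell$ be the affine function with this slope and $\ell(p_i)=w_i^2$. For $j\ne i$,

$$w_j^2-\ell(p_j)=(w_j-w_i)^2-g^\top(p_j-p_i)\ge w_i^2/4-3\|g\|\ge0,$$

so $\ell\le f$.

Take $c=1$, $\sigma=4$, $a_0=9/4^5$, $\beta_k=4^{k+4}$, $x_0=(1,0)$ and $\tilde\lambda_0=3$. Then $\alpha_k=3/4$ for all $k$, $y_0=x_0$, and $y_k=x_k+\frac14(x_k-x_{k-1})$ for $k\ge1$.

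Suppose that $x_j=p_j$ for $1\le j\le k$ and that $\tilde\lambda_k=3\cdot2^{-k}$, as is the case for $k=0$. Then $\|y_k-p_{k+1}\|\le4$, so $g=(y_k-p_{k+1})/\beta_k$ satisfies $\|g\|\le w_{k+1}^2/16$. Also, $\tilde\lambda_k-\sigma w_{k+1}=2w_{k+1}$. By (14), $p_{k+1}$ satisfies the optimality condition of (5). Hence $x_{k+1}=p_{k+1}$, and (7) gives $\tilde\lambda_{k+1}=3\cdot2^{-k-1}$.

By induction, $x_k=((-1)^k,2^{-k})$ for all $k\ge1$. This sequence does not converge, although all hypotheses of [11, Theorems 1 and 2] hold.

## 4. The Rate of Convergence

We can now prove the corrected main theorem. It uses Lemmas 1 and 2 but not Theorem 1.

**Theorem 2.** *Let Assumption 1 hold.*

*(1) For arbitrary $\beta_k>0$ and all $k\ge0$,*

$$\mathcal L_\sigma(x_{k+1},\tilde\lambda_k)-\bar f\le a_{k+1}\Big(\frac{f(x_0)-\bar f}{a_0}+\frac12\|x_0-\bar x\|^2+\frac\sigma2\sum_{j=1}^k\frac{\alpha_{j-1}}{a_j}\|Ax_j-b\|^2\Big). \tag{15}$$

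*(2) Suppose that the solution set of (1) is bounded and that $\alpha_k\ge\underline\alpha>0$ for all $k$. With $R$ as in (13), put*

$$M=\frac{2cR}{\underline\alpha\,(1-|1-c|)}.$$

*Then, for all $k\ge1$,*

$$\mathcal L_\sigma(x_{k+1},\tilde\lambda_k)-\bar f\le\frac{M^2}{2\beta_k}\le\frac{c\,a_0M^2}{2\underline\alpha^2}(1-\underline\alpha)^{k+1}\le\frac{c\,a_0M^2}{2\underline\alpha^4k^2}. \tag{16}$$

*In particular, if $x_0\ne\bar x$, the inequality in (3) holds for all sufficiently large $k$.*

*Proof.* (1) Divide (11) by $a_{k+1}$ and sum to obtain

$$\frac{E_k}{a_k}\le\frac{E_0}{a_0}+\frac\sigma2\sum_{j=1}^k\frac{\alpha_{j-1}}{a_j}\|r_j\|^2.$$

By (8) with $x=\bar x$, we have $L_k(x_{k+1})-\bar f\le(1-\alpha_k)E_k=a_{k+1}E_k/a_k$. This gives (15).

(2) Substituting $y_k$ into (6) gives

$$v_{k+1}-\bar x=(1-c)(v_k-\bar x)+\frac c{\alpha_k}\big[(x_{k+1}-\bar x)-(1-\alpha_k)(x_k-\bar x)\big].$$

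By (13), $\|v_{k+1}-\bar x\|\le|1-c|\,\|v_k-\bar x\|+2cR/\underline\alpha$. Since $\|v_0-\bar x\|\le R\le M$, induction gives $\|v_k-\bar x\|\le M$, and hence $\|y_k-\bar x\|\le M$.

Comparing the values of the subproblem (5) at $x_{k+1}$ and at $\bar x$, we obtain

$$L_k(x_{k+1})\le\bar f+\frac1{2\beta_k}\|y_k-\bar x\|^2\le\bar f+\frac{M^2}{2\beta_k}.$$

The other inequalities in (16) follow from (9) and $(1-\underline\alpha)^k\le e^{-\underline\alpha k}\le(\underline\alpha k)^{-2}$. The last assertion holds because $k^2(1-\underline\alpha)^k\to0$. $\square$

**Remark 2.** Like (3), the estimate (16) is one-sided. The residual can be negative, and we claim no $O(1/k^2)$ rate for its absolute value or for $|f(x_k)-\bar f|$.

The constant in (16) depends on a sublevel set of $h$. The next example refutes (2) and (3), and shows that the initial errors and the constants $c,\sigma,a_0,\underline\alpha,\underline\beta$ do not suffice to bound the rate.

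**Example 2.** Let $n=m=1$, $f=0$, $A=\varepsilon>0$ and $b=0$. The only KKT solution is $(0,0)$. Take $c=\sigma=a_0=1$, $x_0=0$ and $\tilde\lambda_0=1$. Fix $N\ge0$ and choose

$$\beta_N=\frac{12}{\varepsilon^2},\qquad\beta_k=\frac1{12a_k}\quad(k\ne N).$$

Then $\alpha_k=1/4$ for $k\ne N$, and $\alpha_N\to1$ as $\varepsilon\to0$. For small $\varepsilon$, all hypotheses of [11, Theorem 2] therefore hold with $\underline\alpha=1/4$ and $\underline\beta=1/12$. Step (5) is

$$x_{k+1}=\frac{\varepsilon\beta_k\tilde\lambda_k+y_k}{1+\varepsilon^2\beta_k}.$$

Let $\varepsilon\to0$. The parameters of the first $N$ steps do not depend on $\varepsilon$, so $x_N,v_N,y_N\to0$ and $\tilde\lambda_N\to1$. Since $\varepsilon^2\beta_N=12$ and $\alpha_N\to1$,

$$\varepsilon x_{N+1},\ \varepsilon v_{N+1},\ \varepsilon y_{N+1}\to\frac{12}{13},\qquad\tilde\lambda_{N+1}\to\frac1{13}.$$

By (4), $\varepsilon^2\beta_{N+1}=1/\alpha_N^2\to1$. Thus $\varepsilon x_{N+2}\to1/2$, and

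$$\mathcal L_\sigma(x_{N+2},\tilde\lambda_{N+1})-\bar f\to\frac18-\frac1{26}=\frac9{104}>0.$$

The right sides of (2) and (3) vanish because $x_0=\bar x$. So both inequalities fail at $k=N+1$ for small $\varepsilon$.

Since $N$ is arbitrary, there is no valid bound that tends to zero with $k$ and otherwise depends only on $c,\sigma,a_0,\underline\alpha,\underline\beta$ and the initial errors $f(x_0)-\bar f$, $\|x_0-\bar x\|$ and $\|\tilde\lambda_0-\bar\lambda\|$.

**Remark 3.** Inequality (15) differs from (2) in two ways, and neither new term can be omitted.

First, the feasibility sum appears on the right. Equation (102) of [11] has $\tilde\lambda_k-\tilde\lambda_{k-1}=\alpha_{k-1}\sigma r_k$, whereas (7) gives the opposite sign. In Example 2, this sum is the only nonzero term on the right of (15).

Second, (15) contains $f(x_0)-\bar f$. Take $f(x)=x^2/2$, $A=0$, $b=0$, $x_0=\beta_0=1$ and $a_0=1/4$. Then $x_1=1/2$ and $f(x_1)=1/8>a_1/2$, so (15) would fail at $k=0$ without this term.

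## 5. Conclusions

The explicit inequalities in the main theorem of [11] are false, and so is the assertion that the primal iterates always converge. Under the same hypotheses, the one-sided $O(1/k^2)$ conclusion is nevertheless true, and it has a short proof. The single descent inequality (12) keeps the iterates bounded, and one comparison in the proximal subproblem then gives a geometric upper bound.

This speed comes from the hypothesis $\alpha_k\ge\underline\alpha$, which forces $\beta_k$ to grow geometrically. Bounded sequences $\{\beta_k\}$ lie outside that hypothesis, both here and in [11], and for them we assert only (15).
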